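# A Determinant Formula for the Exactness of Belief Propagation with Gaussian Degree Priors on Noisy High-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP graph estimation with concave degree priors reduces to b-matching, and max-product belief propagation solves the resulting problem exactly when its linear relaxation is tight. We determine how often this happens. The candidate graph may be any $n$-node graph whose minimum degree $D$ grows faster than $\log^4 n$. The edge weights are independent, with densities whose logarithms are uniformly Lipschitz. The priors are Gaussian, with variances at least proportional to the node degrees. The probability of tightness is then

$$\sqrt{\det(T+L)/\det(T+Q)}+o(1),$$

where $T$ holds the prior variances and $L$ and $Q$ are a weighted Laplacian and signless Laplacian. If the prior centers also carry suitable noise, the formula gives the correct exponent even when the probability is exponentially small. For logistic weights we obtain a closed form on the complete graph, the worst case among regular graphs, and examples on which all cutting planes involving fewer than $c\log n$ nodes are useless.

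## 1 Introduction

A common task in graph analysis is to select edges from a candidate graph using both edge scores and prior information about node degrees. Huang and Jebara [6] showed that the most likely subgraph under log-concave degree priors is a maximum weight b-matching in a graph with dummy nodes. Their fast solver is max-product belief propagation. It is exact on bipartite graphs, and they note that it remains exact on other graphs when the linear programming (LP) relaxation is integral. This article measures how far that extension reaches.

Previous work ties max-product to LP tightness for a given instance [1, 12], but does not say how likely tightness is. Average-case and smoothed analyses treat bipartite matching and flows [2, 11], where tightness is automatic. Random fractional matchings have been studied by methods of statistical physics on complete and random regular graphs [9, 10], with a focus on the optimal cost. We know of no earlier formula for the probability of tightness on a general candidate graph.

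We prove such a formula for the quadratic degree potentials used in the experiments of [6], assuming noisy edge weights, large degrees and priors that are not too narrow. The graph, the locations of the weight distributions and the centers of the priors may all be chosen adversarially. No expansion or tree-like structure is needed. The fractional cycles of the LP optimum turn out to behave like the odd loops of a random walk, which the priors kill at a rate set by their variances.

The formula gives both positive and negative answers. If the minimum degree is linear in $n$, max-product is exact with probability bounded away from zero. On sparser regular graphs with many triangles, it can be exact with exponentially small probability.

### 1.1 Outline

Section 2 states and proves the formula. Section 3 extends it to small probabilities and works out examples. Section 4 discusses its limits. Two proofs appear in the appendices.

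## 2 Tightness of the Relaxation

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, with degrees $N_v$ and minimum degree $D$. The MAP problem is to maximize

$$\sum_e W_ex_e+\sum_v\psi_v(d_v),\qquad d_v=\sum_{e\ni v}x_e,\qquad \psi_v(k)=-\frac{(k-m_v)^2}{2\tau_v},$$

over $x\in\{0,1\}^E$. The construction of [6] gives node $v$ dummy edges $k=1,\dots,N_v$ of weight

$$w_{v,k}=\psi_v(k-1)-\psi_v(k)=(k-\tfrac12-m_v)/\tau_v .$$

Its LP relaxation is

$$\max\ \sum_eW_ex_e+\sum_{v,k}w_{v,k}t_{v,k}\quad\text{subject to}\quad d_v+\sum_kt_{v,k}=N_v,\quad 0\le x,t\le1. \tag{1}$$

We call (1) *tight* if its optimum is integral. When the optimum is unique, max-product settles on the MAP graph if and only if (1) is tight. This is essentially the result of [1, 12], and Appendix B verifies it in the presence of dummy edges.

We make two assumptions, for a parameter $K\ge2$.

* **(A1)** The weights $W_e$ are independent, with positive densities $f_e$ such that $\log f_e$ is $K$-Lipschitz.
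* **(A2)** The variances satisfy $\tau_v\ge N_v/K$.

For example, (A1) holds for arbitrary scores plus standard logistic noise. It implies $f_e\le K/2$. The centers $m_v$ are arbitrary.

For $y\in\mathbb R^V$ and $e=uv$, write $y_e=y_u+y_v$. Let $p_e(1,t)=\Pr(W_e>t)$ and $p_e(0,t)=1-p_e(1,t)$. Define $y^*$ by

$$m_v+\tau_vy^*_v=\sum_{e\ni v}p_e(1,y^*_e)\qquad(v\in V). \tag{2}$$

There is exactly one solution, since (2) is the stationarity condition of the strongly convex function $\sum_v(\tau_vy_v^2/2+m_vy_v)-\sum_e\int_0^{y_e}p_e(1,t)\,dt$.

Give edge $e$ the conductance $c_e=f_e(y_e^*)$. Let $L$ and $Q$ be the Laplacian and signless Laplacian with these conductances, and let $T=\operatorname{diag}(\tau_v)$. Each $y$ defines a random walk with a killing state $0$:

$$P^y(v,u)=\frac{f_{uv}(y_{uv})}{\pi_v(y)},\qquad P^y(v,0)=\frac{\tau_v}{\pi_v(y)},\qquad \pi_v(y)=\tau_v+\sum_{e\ni v}f_e(y_e).$$

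As a $V\times V$ matrix, $P^y$ has entries at most $K^2/D$ and row sums at most $1-\gamma$, where $\gamma=K^{-2}$. Put $P=P^{y^*}$ and

$$\Lambda=\sum_{k\text{ odd}}\frac{\operatorname{Tr}P^k}{k}=\frac12\log\frac{\det(I+P)}{\det(I-P)}=\frac12\log\frac{\det(T+Q)}{\det(T+L)}. \tag{3}$$

Almost surely the optimum of (1) is unique, and its fractional edges form disjoint odd cycles (Lemma 1). Let $M$ be the number of these cycles.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1) and (A2), and suppose that $\varepsilon=CK^{11}\log^2n/\sqrt D\le1/2$. Then for every $s\in[0,1]$,*

$$\exp\big(-(1-s+\varepsilon)\Lambda\big)-n^{-10}\ \le\ \mathbb E\,s^M\ \le\ \exp\big(-(1-s-\varepsilon)\Lambda\big)+n^{-10}.$$

*In particular, taking $s=0$,*

$$\left|\Pr(\text{tight})-\sqrt{\frac{\det(T+L)}{\det(T+Q)}}\right|\le\varepsilon+n^{-10}.$$

The quantity $\exp(-\Lambda)$ is the probability that the Poisson loop ensemble of the walk [8] contains no odd loop. We do not use this interpretation in the proof.

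All implied constants below are absolute. The hypothesis on $\varepsilon$ is in force throughout, so $n$ and $D$ are large.

### 2.1 Encoding the optimal basis

A *configuration* $\sigma$ consists of a map $\varphi$ and a labeling. The map sends each node to a neighbor or to $0$, and all its directed cycles must have odd length. Each cycle is labeled *half* or *whole*. Node $v$ is *grounded* if $\varphi(v)=0$. Otherwise it has the *pointer edge* $e_v=\{v,\varphi(v)\}$.

Let $\operatorname{orb}(v)=\{v,\varphi(v),\varphi^2(v),\dots\}\setminus\{0\}$, and call $u$ *upstream* of $v$ if $v\in\operatorname{orb}(u)$. Let $o(v)$ be the smallest node upstream of $v$. If $v$ lies on a half cycle, set $z_v=\frac12$. Otherwise let $z_v\in\{0,1\}$ be the parity of the number of steps in which $o(v)$ first reaches $v$.

Given also $F\in\{0,1\}^E$ and $\xi\in(-\frac12,\frac12)^V$, define

$$x_e=\begin{cases}z_v&e=e_v,\\F_e&\text{otherwise,}\end{cases}\qquad \hat\xi_v=\begin{cases}z_v-\frac12&v\text{ grounded},\\ \xi_v&\text{otherwise,}\end{cases}\qquad y_v=\frac{d_v+\hat\xi_v-m_v}{\tau_v}. \tag{4}$$

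The degrees $d_v$ of $x$ are integers.

The next lemma combines lexicographic perturbation [3] with a change of variables from basic weights to dual prices. Koenker and Bassett [7] used such a change of variables for regression quantiles.

**Lemma 1.** *One can define $(\sigma,F,\xi)$ jointly with $W$ so that, almost surely, $x$ is the unique optimum of (1), $W_e=y_e$ on pointer edges, and $F_e=\mathbf 1[W_e>y_e]$ on all other edges. The density of $(\sigma,F,\xi)$ is*

$$\prod_{v:\varphi(v)\ne0}\frac{f_{e_v}(y_{e_v})}{\tau_v}\ \prod_{e\in E}p_e(F_e,y_e). \tag{5}$$

*Proof.* Add dummy edges $k=0$ and $k=N_v+1$ at each node, with weights given by the same formula, and raise the right side of (1) to $N_v+1$. The dummy weights increase with $k$, so this does not change the optimal $x$. Now add $\epsilon^v$ to the right side at node $v$, for infinitesimal $\epsilon>0$.

The constraint columns are $\chi_u+\chi_v$ for graph edges and $\chi_v$ for dummy edges, where $\chi_v$ is a unit vector. A set of columns is a basis exactly when each of its components on $V$ is one of the following:

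* a tree with one dummy edge;
* a unicyclic graph with an odd cycle and no dummy edge.

A basis with $c$ cycles has determinant $\pm2^c$ [13].

After the perturbation, no basic variable is at a bound. Almost surely no nonbasic variable has zero reduced cost. For a graph edge, this holds because its weight is independent of the basic weights. For a dummy edge at $v$, the price $y_v$ is either a different dummy weight or a nonconstant affine function of $W$. Hence there is a unique optimal basic solution, and its limit as $\epsilon\to0$ is the unique unperturbed optimum.

Orient each cycle by a fair coin, and orient all other basic edges toward the cycle or dummy edge of their component. This gives $\varphi$ and assigns one basic variable to each node. Peeling leaves shows that the limiting values off the cycles are integers. On each cycle they are all integers or all $\frac12$, which gives its label.

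The coefficient of $\epsilon^u$ in the variable of $v$ is nonzero exactly when $u$ is upstream of $v$. Its sign is $(-1)^j$, where $j$ is the number of steps from $u$ to $v$. A variable with an integer limit therefore lies in $(0,1)$ exactly when that limit is $z_v$.

Conversely, fix $\sigma$ and the values of $F$ off the pointer edges. Optimality forces the dummy variables at each node to be filled in decreasing order of weight, and this gives a feasible basic solution of the perturbed problem. At a grounded node the basic dummy edge has index $d_v+z_v$, which gives the price in (4). The other prices are determined by $W_{e_v}=y_{e_v}$. The solution is optimal exactly when both of the following hold:

* $F_e=\mathbf 1[W_e>y_e]$ off the pointer edges;
* $w_{v,d_v}<y_v<w_{v,d_v+1}$ at every ungrounded node, that is, $|\xi_v|<\frac12$.

Changing variables from $(W_{e_v})$ to $(\xi_v)$, over the ungrounded nodes, has Jacobian $2^c\prod\tau_v^{-1}$. The coins contribute $2^{-c}$. Finally, draw $F_e$ from $p_e(\cdot,y_e)$ on pointer edges, and draw $\xi_v$ uniformly at grounded nodes. This yields (5). □

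Let $\operatorname{dist}(\sigma,\sigma')$ be the number of nodes at which the pairs $(\varphi(v),z_v)$ differ. We need two properties of this metric.

First, suppose that pointers change only on a set $U$, and that cycles avoiding $U$ keep their labels. Then

$$\operatorname{dist}(\sigma,\sigma')\le|\operatorname{orb}_\sigma(U)\cup\operatorname{orb}_{\sigma'}(U)|, \tag{6}$$

because every other node keeps its upstream nodes and their pointers.

Second, a differing node affects at most two coordinates of $x$ and one of $\hat\xi$. So for fixed $F$ and $\xi$,

$$\sum_v\big|(d_v+\hat\xi_v)-(d'_v+\hat\xi'_v)\big|\le5\operatorname{dist}(\sigma,\sigma'). \tag{7}$$

### 2.2 Counting half cycles

The density (5) is not a product over nodes, because $y$ depends on $\sigma$. The next lemma shows that a slowly varying interaction has little effect on the half cycles. Its induction on ratios of partition functions is in the style of Dobrushin [4].

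Put $\ell=\lceil50\gamma^{-1}\log n\rceil$ and $\Lambda_\ell(R)=\sum_{k\le\ell,\ k\text{ odd}}\operatorname{Tr}R^k/k$. Note that $\Lambda-\Lambda_\ell(P)=O(n^{-20})$.

**Lemma 2.** *Let $R$ be a nonnegative matrix supported on the edges of $G$, with entries at most $\theta$ and with $R(v,0):=1-\sum_uR(v,u)\ge\gamma$. Let*

$$\nu(\sigma)\propto H(\sigma)\prod_vR(v,\varphi(v)),$$

*where $\log H$ is $\theta$-Lipschitz for* dist. *If $\varepsilon_0=\theta\ell/\gamma$ is below a small absolute constant, then the number $M$ of half cycles satisfies*

$$\log\mathbb E_\nu s^M=-(1-s)\Lambda_\ell(R)+O\big(\varepsilon_0\Lambda_\ell(R)+n^{-20}\big)\qquad(0\le s\le1).$$

*Proof.* We repeatedly use the bounds $R^k(u,v)\le\theta(1-\gamma)^{k-1}$ and $\theta/\gamma\le\varepsilon_0\gamma$.

*Step 1: grounding nodes.* Let $\Omega_U$ be the set of configurations that have no half cycle and in which all nodes of $U$ are grounded. Give them the weights $H(\sigma)\prod_{v\notin U}R(v,\varphi(v))$. Let $Z_U$ be the total weight and $\nu_U$ the normalized measure. We prove three claims by downward induction on $U$, with $\alpha=C_1\theta/\gamma$ for an absolute constant $C_1$.

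(a) For $u\notin U$, we have $|\log(Z_U/Z_{U\cup\{u\}})|\le\alpha$.

(b) For distinct nodes $v_0,\dots,v_k$,
$$\nu_U\big(\varphi(v_i)=v_{i+1}\text{ for all }i<k\big)\le2\exp(\gamma k/2)\prod_{i<k}R(v_i,v_{i+1}).$$

(c) For every $v$, we have $\mathbb E_{\nu_U}\exp(\theta|\operatorname{orb}(v)|)\le1+32\theta/\gamma\le2$.

Claim (b) implies (c), since summing over paths gives $\nu_U(|\operatorname{orb}(v)|>k)\le2\exp(-\gamma k/2)$. The claims are immediate for $U=V$. Assume that they hold for all proper supersets of $U$.

For (a), each member of $\Omega_U$ arises uniquely from some $\sigma\in\Omega_{U\cup\{u\}}$ by pointing $u$ to some $a$, possibly $a=0$. This is allowed unless it creates an even cycle. In particular, it is allowed when $u\notin\operatorname{orb}(a)$, where $\operatorname{orb}(0)=\emptyset$. By (6), it multiplies $H$ by a factor between $1/Y_a$ and $Y_a=\exp(\theta+\theta|\operatorname{orb}(a)|)$. Using $1/Y_a\ge2-Y_a$ and taking expectations under $\nu_{U\cup\{u\}}$,

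$$\sum_aR(u,a)\big(2-\mathbb EY_a-\Pr(u\in\operatorname{orb}(a))\big)\le\frac{Z_U}{Z_{U\cup\{u\}}}\le\sum_aR(u,a)\,\mathbb EY_a .$$

By (c), $\mathbb EY_a=1+O(\theta/\gamma)$. By (b),

$$\Pr(u\in\operatorname{orb}(a))\le\sum_{k\ge1}2\exp(\gamma k/2)R^k(a,u)=O(\theta/\gamma).$$

Neither constant depends on $C_1$, so (a) follows.

For (b), we may assume that $k\ge1$ and that $S=\{v_0,\dots,v_{k-1}\}$ avoids $U$. Grounding $S$ maps the event injectively into $\Omega_{U\cup S}$. It moves a configuration by at most $k+|\operatorname{orb}(v_k)|$, with the orbit taken after grounding. By (a), and by (c) for $U\cup S$, the probability of the event is at most

$$2\exp(\theta k)\frac{Z_{U\cup S}}{Z_U}\prod_{i<k}R(v_i,v_{i+1})\le2\exp((\alpha+\theta)k)\prod_{i<k}R(v_i,v_{i+1}).$$

For small $\varepsilon_0$ we have $\alpha+\theta\le\gamma/2$, which completes the induction.

*Step 2: inserting half cycles.* For a directed odd cycle $\Gamma$, let $R(\Gamma)$ be the product of its transition probabilities. Let $\mathcal C$ be a family of disjoint directed odd cycles, with node set $U$. Grounding $U$ is a bijection from the configurations whose half cycles are exactly $\mathcal C$ to $\Omega_U$. It moves each configuration by at most $|U|$. Hence, by (a),

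$$\frac{\nu(\text{the half cycles are }\mathcal C)}{\nu(M=0)}\quad\text{lies between the two values}\quad\prod_{\Gamma\in\mathcal C}R(\Gamma)\exp\big(\pm(\alpha+\theta)|\Gamma|\big). \tag{8}$$

Let $\Phi(s)=\mathbb E_\nu s^M/\nu(M=0)$ and $\Sigma=\sum_{|\Gamma|\le\ell}R(\Gamma)$. Dropping disjointness in (8) gives

$$\log\Phi(s)\le s\sum_\Gamma R(\Gamma)\exp((\alpha+\theta)|\Gamma|)\le s(1+O(\varepsilon_0))\Sigma+O(n^{-20}).$$

For a lower bound, keep only cycles of length at most $\ell$, and give them weights $a_\Gamma=sR(\Gamma)\exp(-(\alpha+\theta)\ell)$. Then $\Phi(s)\ge\Psi(1)$, where $\Psi(r)=\sum_{\mathcal C}\prod_{\Gamma\in\mathcal C}ra_\Gamma$. For $r\le1$, draw a family with probability proportional to its term in $\Psi(r)$. It contains a given $\Gamma'$ with probability at most $a_{\Gamma'}$. The cycles through any one node have total weight at most $\theta/\gamma$. Therefore

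$$(\log\Psi)'(r)=\sum_\Gamma a_\Gamma\Pr(\text{no member of the family meets }\Gamma)\ge(1-\varepsilon_0)\sum_\Gamma a_\Gamma .$$

Integrating gives $\log\Phi(s)\ge s(1-O(\varepsilon_0))\Sigma$.

*Step 3: cycles and closed walks.* Consider a closed walk of odd length $k$ that is not a cycle. One of its $k$ rotations is an odd closed walk followed by a nonempty even one. Thus

$$0\le\Lambda_\ell(R)-\Sigma\le\sum_{j\le\ell,\ j\text{ odd}}\ \sum_vR^j(v,v)\sum_{i\ge1}R^i(v,v)\le\varepsilon_0\Lambda_\ell(R).$$

The lemma follows from $\mathbb E_\nu s^M=\Phi(s)/\Phi(1)$. □

### 2.3 Concentration of the prices

For later use, we allow the actual centers in this subsection to be $m_v+\sqrt D\,Z_v$. The $Z_v$ are independent of each other and of $W$, and satisfy $\mathbb E\exp(|Z_v|/K)\le2$. The prices $y$ in (4) use the actual centers, while $y^*$ still uses $m$. Theorem 1 needs only the case $Z_v=0$. Define

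$$\eta=\frac{30K^2\log n}{\sqrt D},\qquad\delta_v=|y_v-y_v^*|,\qquad\Xi=\sum_v\frac{N_v}{D}(\delta_v-\eta)_+ .$$

**Lemma 3.** *We have $\Pr(\Xi>0)=O(n^{-25})$ and $\mathbb E\exp(\Xi)=1+O(n^{-25})$.*

*Proof.* Let $x_e^0=\mathbf 1[W_e>y_e^*]$, with degrees $d^0_v$. Put $\zeta_v=d_v^0-\mathbb Ed_v^0-\sqrt DZ_v$. By (2) and (4),

$$\tau_v(y_v-y_v^*)=(d_v-d_v^0)+\zeta_v+\hat\xi_v. \tag{9}$$

Let $g_v$ be the sign of $y_v-y_v^*$ if $\delta_v>\eta$, and zero otherwise. If $g_u+g_v>0$ for an edge $e=uv$, then $y_e>y_e^*$, so $x_e\le x_e^0$. If $g_u+g_v<0$, then $x_e\ge x_e^0$. Hence

$$\sum_vg_v(d_v-d_v^0)=\sum_{e=uv}(g_u+g_v)(x_e-x_e^0)\le0 .$$

Multiplying (9) by $g_v$ and summing gives

$$\sum_v\tau_v(\delta_v-\eta)_+\le\sum_v(|\zeta_v|+\tfrac12-\eta\tau_v)_+.$$

By (A2) and $K^2/\sqrt D\le\frac12$, it follows that

$$\Xi\le\frac12\sum_v(X_v)_+,\qquad X_v=\frac{|\zeta_v|+\frac12-\eta N_v/K}{K\sqrt D}.$$

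Hoeffding's lemma gives

$$\mathbb E\exp(X_v)\le4\exp\Big(1+\frac{N_v}{8K^2D}-\frac{30N_v\log n}{D}\Big)=O(n^{-29}).$$

Markov's inequality and a union bound prove the first claim.

For the second, we use Finner's inequality [5]. It states that $\mathbb E\prod_vh_v\le\prod_v(\mathbb Eh_v^2)^{1/2}$ for nonnegative functions $h_v$ of independent variables, provided each variable enters at most two functions. Apply it with $h_v=\exp((X_v)_+/2)$, for which $\mathbb Eh_v^2\le1+\mathbb E\exp(X_v)$. □

### 2.4 Proof of Theorem 1

Condition on $\omega=(F,\xi)$. By (5), the conditional law $\nu_\omega$ of $\sigma$ is proportional to $H(\sigma)\prod_vP(v,\varphi(v))$, where

$$H(\sigma)=\prod_{v:\varphi(v)\neq0}\frac{f_{e_v}(y_{e_v})}{c_{e_v}}\ \prod_ep_e(F_e,y_e),\qquad y=y(\sigma,\omega). \tag{10}$$

We show that $\log H$ varies slowly, apart from an event of negligible probability.

By (A1), the function $t\mapsto\log p_e(i,t)$ has derivative at most $K$ in absolute value, and this derivative is $2K^2$-Lipschitz. Define

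$$S_v(y)=\frac{\partial}{\partial y_v}\sum_e\log p_e(F_e,y_e),\qquad\beta=3K\eta .$$

Call a configuration *thin* if each node $v$ meets at most $\beta N_v$ pointer edges. Call $\omega$ *good* if both of the following hold:

* some thin $\sigma$ has $\|y(\sigma,\omega)-y^*\|_\infty\le\eta$;
* $|S_v(y^*)|\le3K\beta N_v$ for all $v$.

*The actual $\sigma$ is thin and $\omega$ is good, with probability $1-O(n^{-20})$.* By Lemma 3 we may assume that $\|y-y^*\|_\infty\le\eta$. Then every pointer edge, and every edge with $F_e\ne x_e^0$, satisfies $|W_e-y_e^*|\le2\eta$. Each edge satisfies this inequality with probability at most $2K\eta$. By Hoeffding's inequality, we may assume that at most $\beta N_v$ edges at each $v$ do so.

If $F$ is replaced by $x^0$, then $S_v(y^*)$ becomes a sum of $N_v$ independent centered terms bounded by $K$. By Hoeffding's inequality again, we may assume that this sum is at most $K\beta N_v$ in absolute value. Restoring $F$ changes it by at most $2K\beta N_v$.

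*For good $\omega$, $\log H$ is Lipschitz on thin configurations.* By (4), every thin configuration satisfies

$$|y_v-y_v^*|\le\eta+(2\beta N_v+1)/\tau_v\le4K\beta .$$

Throughout this box, $|S_v(y)|=O(K^3\beta N_v)$. Take two thin configurations at distance $j$. By (7),

$$\sum_vN_v|y_v-y_v'|\le5Kj .$$

So the logarithm of the second product in (10) changes by $O(K^4\beta j)$. In the first product, each factor has logarithm $O(K^2\beta)$, so the differing nodes contribute $O(K^2\beta j)$. The remaining factors contribute at most $\sum_vK\beta N_v|y_v-y'_v|\le5K^2\beta j$. We may therefore take the Lipschitz constant to be

$$\theta=\Theta(K^4\beta)=\Theta(K^7\log n/\sqrt D).$$

*Extension to all configurations.* Define

$$\log\tilde H(\sigma)=\min_{\sigma'\text{ thin}}\big(\log H(\sigma')+\theta\operatorname{dist}(\sigma,\sigma')\big).$$

This function is $\theta$-Lipschitz and agrees with $\log H$ on thin configurations. Let $\tilde\nu_\omega$ be the corresponding measure. We check that it is also concentrated on thin configurations.

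Suppose that $v$ meets more than $\beta N_v$ pointer edges. Then at least $j+2$ nodes point to $v$, where $j=\lceil\beta N_v/2\rceil$. At most one of them lies on a cycle, and at most one of the others has $o(v)$ upstream. Grounding $j$ of the remaining nodes changes no value of $z$, so it moves the configuration by exactly $j$. For a fixed choice of these nodes, the operation is injective. Hence the $\tilde\nu_\omega$-probability of a violation at $v$ is at most

$$\binom{N_v}{j}\Big(\frac{K^2\exp\theta}{D\gamma}\Big)^j\le\Big(\frac{O(K^4)}{\beta D}\Big)^j\le n^{-30}.$$

The measures $\nu_\omega$ and $\tilde\nu_\omega$ agree after conditioning on thinness. Consequently

$$\mathbb Es^M=\mathbb E\big[\mathbf 1[\omega\text{ good}]\ \mathbb E_{\tilde\nu_\omega}s^M\big]+O(n^{-20}).$$

Apply Lemma 2 to $\tilde\nu_\omega$ with $R=P$. The entries of $P$ are at most $K^2/D\le\theta$, and $\varepsilon_0=O(K^{11}\log^2n/\sqrt D)$. This proves the first statement of the theorem. The second follows from $\Lambda\exp(-\Lambda/2)\le1$. □

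## 3 Examples

### 3.1 Small probabilities

The additive error in Theorem 1 hides very small probabilities. In [6] the prior centers come from training averages, so they are themselves noisy. With a smooth model of that noise, the formula holds on the logarithmic scale.

**Theorem 2.** *Under the hypotheses of Theorem 1, replace the centers by $m_v+\sqrt D\,Z_v$. Suppose that the $Z_v$ are independent of each other and of $W$, have positive densities with $K$-Lipschitz logarithms, and satisfy $\mathbb E\exp(|Z_v|/K)\le2$. With $\Lambda$ computed from the centers $m_v$,*

$$\big|\log\Pr(\text{tight})+\Lambda\big|\le\varepsilon\Lambda+n^{-10}.$$

Appendix A contains the proof.

### 3.2 Results

In this subsection $n\to\infty$, $K$ is fixed and $D/\log^4n\to\infty$, so that $\varepsilon\to0$.

**Corollary 1.** *Under (A1) and (A2), the probability of tightness tends to one if and only if $\Lambda\to0$, and to zero if and only if $\Lambda\to\infty$. If $\Lambda$ has a finite limit, then $M$ is asymptotically Poisson with that mean. If $D=\Omega(n)$, the probability of tightness is bounded away from zero.*

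*Proof.* Apply Theorem 1. For the last claim, the bound $P^k(v,v)\le(K^2/D)(1-\gamma)^{k-1}$ gives $\Lambda\le K^4n/D$. □

We next specialize to the prior in Eq. (9) of [6], with a fixed regularization parameter $\lambda>0$. Take a $D$-regular graph with $D$ training and $D$ testing observations per node, which gives $\tau_v=2D/\lambda$. In the *standard instance*, the weights are standard logistic and $m_v=D/2$. The version with *noisy centers* adds $\sqrt DZ_v$ to each center, with $Z_v$ standard logistic. Both versions satisfy our assumptions with $K=\max(3,\lambda)$.

Here $y^*=0$ and $c_e=\frac14$. Hence $P=\rho A/D$, where $A$ is the adjacency matrix and $\rho=\lambda/(\lambda+8)$. Define

$$q(\lambda)=\exp(\rho-\operatorname{artanh}\rho)=\frac{2}{\sqrt{\lambda+4}}\exp\Big(\frac{\lambda}{\lambda+8}\Big).$$

For instance, $q(8)\approx0.95$, $q(100)\approx0.50$ and $q(1000)\approx0.17$.

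**Corollary 2.** *The following hold for the standard instance.*

1. *On the complete graph, with fixed or noisy centers, $\Pr(\text{tight})\to q(\lambda)$.*
2. *With noisy centers, every $D$-regular graph has $\Pr(\text{tight})\ge q(\lambda)^{(1+o(1))n/D}$. Disjoint unions of cliques attain this exponent.*
3. *With noisy centers, every $D$-regular graph with $\Omega(nD^2)$ triangles has $\Pr(\text{tight})=\exp(-\Theta(n/D))$.*

*Proof.* On a clique with $D+1$ nodes, $P$ has the eigenvalue $\rho$ once and the eigenvalue $-\rho/D$ with multiplicity $D$. The clique therefore contributes

$$\operatorname{artanh}\rho-D\operatorname{artanh}(\rho/D)\ \to\ -\log q(\lambda)$$

to $\Lambda$. On any $D$-regular graph, $\operatorname{Tr}P=0$ and $P^k(v,v)\le\rho^k/D$. Thus $\Lambda\le(n/D)(\operatorname{artanh}\rho-\rho)$. A graph with $\Delta$ triangles has $\Lambda\ge\operatorname{Tr}P^3/3=2\Delta\rho^3/D^3$. Now apply Theorems 1 and 2. □

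A natural remedy is to add local constraints to (1). Call a linear inequality *$g$-local* if, for some set $S$ of fewer than $g$ original nodes, it holds for all binary $(x,t)$ that satisfy the equations of (1) at $S$. This includes the blossom inequalities for such sets.

**Corollary 3.** *For each $\lambda>0$ there are $c>0$ and arbitrarily large standard instances with the following property. With probability at least $1-2n^{-10}$, the optimum of (1) remains fractional after all $(c\log n)$-local inequalities are added.*

*Proof.* For a large integer $r$, let $D=2\lceil\log^5r\rceil$, and let $g$ be the largest odd integer at most $\log r/(2\log(2/\rho))$. Replace each node of a $g$-cycle by $D/2$ nodes, and join consecutive groups completely. Take $r$ disjoint copies of this graph. Then $\log n\sim\log r$ and

$$\Lambda\ge\operatorname{Tr}P^g/g=2r(\rho/2)^g\ge2\sqrt r .$$

By Theorem 1, the optimum of (1) is fractional with the stated probability.

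Any set $S$ of fewer than $g$ nodes induces a bipartite graph, so the rows of (1) indexed by $S$ form a totally unimodular matrix. Together with the bounds, these equations define an integral polytope. Every $g$-local inequality is therefore already implied by (1). □

## 4 Discussion

Under (A1) and (A2), and for large minimum degree, one ratio of determinants decides how far the belief propagation solver of [6] extends beyond bipartite graphs. The ratio equals one exactly when the graph is bipartite. On regular graphs with many triangles, the standard instance with noisy centers is solved with probability only $\exp(-\Theta(n/D))$. These limits concern max-product and the relaxation. The b-matching reduction itself remains exact when a general matching algorithm is used.

The theorems do not cover hard degree constraints or graphs of bounded degree, and they do not bound the number of iterations. We have not tried to optimize the powers of $K$ and $\log n$.

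## Appendix A

*Proof of Theorem 2.* Let $h_v$ be the density of the actual center of $v$. Its logarithm is $(K/\sqrt D)$-Lipschitz. Apply Lemma 1 conditionally on the centers, and then use (4) to change variables from the centers to $y$. The density of $(\sigma,F,\xi,y)$ is

$$\prod_{\varphi(v)=0}\tau_v\prod_{\varphi(v)\ne0}f_{e_v}(y_{e_v})\ \prod_ep_e(F_e,y_e)\ \prod_vh_v(d_v+\hat\xi_v-\tau_vy_v).$$

Given $(F,\xi,y)$, the law of $\sigma$ has the form in Lemma 2, with $R=P^y$ and with $H$ equal to the last product. By (7) we may take $\theta=5K/\sqrt D$ for every value of $(F,\xi,y)$. Thus, with $\varepsilon_0=O(K^5\log n/\sqrt D)$,

$$\log\Pr(\text{tight}\mid F,\xi,y)=-(1+O(\varepsilon_0))\Lambda_\ell(P^y)+O(n^{-20}). \tag{11}$$

It remains to compare $P^y$ with $P$. Let $\bar\delta_v$ be the average of $\delta_u$ over the neighbors of $v$. Each $f_e$ is $(K^2/2)$-Lipschitz, so

$$\Big|\log\frac{f_{uv}(y_{uv})}{c_{uv}}\Big|\le K(\delta_u+\delta_v),\qquad\Big|\log\frac{\pi_v(y)}{\pi_v(y^*)}\Big|\le\frac{K^3}{2}(\delta_v+\bar\delta_v).$$

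Put $r_v=K^3(\delta_v+\bar\delta_v)$. The logarithms of the weights of a closed walk $v_1,\dots,v_k$ under $P^y$ and $P$ then differ by at most $\sum_ir_{v_i}$.

If $\Xi=0$, this gives

$$\Lambda_\ell(P^y)\le\exp(2K^3\eta\ell)\,\Lambda_\ell(P). \tag{12}$$

For arbitrary $y$, we have $\sum_v(r_v-2K^3\eta)_+\le2K^3\Xi$. Also $\sum_{k\ge1}P^k(v,v)\le K^4/D$. Using $\exp(-t)\ge1-t$,

$$\Lambda_\ell(P^y)\ge\Lambda_\ell(P)-\sum_vr_v\sum_{k\le\ell,\ k\text{ odd}}P^k(v,v)\ge(1-2K^3\eta\ell)\Lambda_\ell(P)-\frac{2K^7}{D}\,\Xi. \tag{13}$$

Here $K^3\eta\ell=O(K^7\log^2n/\sqrt D)$ and $2K^7/D\le1$. Exponentiating (11) and averaging with the help of (12) and (13), we obtain

$$\Pr(\Xi=0)\exp\big(-(1+\varepsilon)\Lambda-O(n^{-20})\big)\le\Pr(\text{tight})\le\mathbb E\exp(\Xi)\,\exp\big(-(1-\varepsilon)\Lambda+O(n^{-20})\big).$$

Lemma 3 completes the proof. □

## Appendix B

We verify the known link between max-product and tightness [1, 12] for the formulation (1), assuming that its optimum is unique.

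At time $i$, node $v$ gives a graph edge $e=uv$ the score $W_e-\mu_{u\to e}(i)$, and gives each dummy edge its weight as a score. The message $\mu_{v\to e}(i+1)$ is the $N_v$-th largest score at $v$ among the edges other than $e$. The initial messages are arbitrary real numbers. Each node selects its $N_v$ edges of highest score. The algorithm *settles* if, from some time on, all selections agree with one fixed b-matching.

*Tightness implies settling.* By strict complementary slackness, there are prices $y$ and a margin $\kappa>0$ such that the edges in the optimum have reduced weight at least $\kappa$ and all others have reduced weight at most $-\kappa$. Define the error of a message to be $\mu_{v\to e}-y_v$ if $e$ is in the optimum, and $y_v-\mu_{v\to e}$ otherwise. Let $r(i)$ be the largest error at time $i$.

A message along an optimal edge is at most the largest score of a nonoptimal edge at its node. A message along a nonoptimal edge is at least the smallest score of an optimal edge. Hence $r(i+1)\le r(i)_+-\kappa$. Eventually $r(i)\le0$, and from then on every node selects its optimal edges.

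*Settling implies tightness.* Let $a_v(i)\ge b_v(i)$ be the $N_v$-th and $(N_v+1)$-th largest scores at $v$. Node $v$ sends $b_v(i)$ along selected edges and $a_v(i)$ along the others. Sum over the original endpoints of an edge of weight $w$, which may be a dummy edge. After the algorithm settles,

$$\sum_v\big(a_v(i+1)+b_v(i)\big)\le2w\quad\text{if the edge is selected,}$$

$$\sum_v\big(b_v(i+1)+a_v(i)\big)\ge2w\quad\text{otherwise.}$$

Suppose that a feasible point of (1) improves on the settled solution by $\kappa>0$. At each node $v$, it decreases the selected variables and increases the others by the same total amount $u_v$. Multiply each inequality by the absolute change in its variable, and subtract the sum of the second kind from the sum of the first. It follows that $\sum_vu_v(a_v(i)-b_v(i))$ falls by at least $2\kappa$ in every iteration. This is impossible, because the quantity is nonnegative. □
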